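# Sharp lower bounds for the pruning of menus in the linear-quadratic Rochet–Choné model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral approximation with $n$ facets and quadratic quantization with $n$ points both have errors of order $n^{-2/d}$ in dimension $d$. Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet related these two problems, and derived a $k$-center method for shortening menus in the linear-quadratic Rochet–Choné pricing model. We determine how far any such method can go. For $d\ge2$, with types and qualities in the unit ball, the worst-case profit loss of the best menu of $n$ contracts has exact order $n^{-1/d}$. For $\alpha$-Hölder densities on the nonnegative part of the ball, with fixed and sufficiently loose bounds, the exact order is $n^{-(1+\alpha)/d}$. The examples depend on $n$, but one density attains the bound for all $n$ up to a power of $\log n$. We also show that, with finitely many types, pruning at unchanged prices can lose almost all the profit, whereas a modified $k$-center method attains the order $n^{-1/d}$.

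## I. Introduction

### A. Motivation

In the Rochet–Choné model [2], a retailer offers contracts to clients whose preferences are described by a vector of $\mathbb R^d$. A menu is encoded by a convex function, the utility of the clients, and short menus correspond to polyhedral functions with few facets. Optimal menus are usually too long to be offered, so they must be shortened.

Bulaich Mehamdi et al. [1] compare polyhedral approximation with the quantization of a Monge–Ampère measure, assuming only that the reference density is bounded above and below. This leads them to prune a menu by $k$-center clustering of its lifted Newton polytope. Their guarantee [1, Proposition 2] bounds the error on the utility by the clustering radius, which is $O(n^{-1/d})$. The effect on profit is assessed numerically, on electricity tariffs.

As recalled in [1], both dual problems have the faster rate $n^{-2/d}$. One may therefore expect a better algorithm to lose only $O(n^{-2/d})$ in profit. We show that this is impossible under the same hypothesis on the density.

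### B. Contribution

Our main result, Theorem 1, holds for every $d\ge2$ and $\alpha\in[0,1]$. For each $n$, it gives a density on the nonnegative part of the unit ball for which *every* menu of $n$ contracts loses at least $c\,n^{-(1+\alpha)/d}$. These densities are bounded above and below and are $\alpha$-Hölder, uniformly in $n$. The menu need not be a subset of the optimal one. A single density gives the same bound for all $n$, up to a power of $\log n$. Corollary 1 transfers the bound $c\,n^{-1/d}$ to the discretized model used in [1].

The proof builds an instance whose optimal utility is affine on many small balls, placed so that every long segment in a fixed region crosses one of them. A Lagrange multiplier charges any other menu for the curvature that it puts in these balls. Proposition 1 shows that a polyhedral function with few facets cannot avoid this charge.

Theorem 2 gives matching upper bounds. For finitely many types, the order $n^{-1/d}$ is reached by making two changes to the algorithm of [1]: we cluster the sums of types and qualities, and we discount the prices. Proposition 2 shows that some change of prices is necessary.

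### C. Related work

The rate $n^{-2}$ for one-dimensional menus goes back to Wilson [3]. Bergemann, Yeh and Zhang [4] used vector quantization to obtain the rate $n^{-2/d}$ for welfare, and for profit under structural assumptions. Jacquet et al. [5] treated the shortening of menus as a pruning problem. We know of no earlier lower bound larger than $n^{-2/d}$ for this model.

The closest lower bounds concern a monopolist selling several goods with linear payoffs. Gonczarowski [6] showed that two goods may require $\Omega(\varepsilon^{-1/4})$ contracts for a loss $\varepsilon$, by estimating the slack in a dual certificate. Lahr, Niemeyer and Pycia [7] perturb the type density so that menus of a given size become suboptimal. Both arguments use the fact that finite menus separate types by flat boundaries, and so does ours. To obtain the sharp exponent, we have to make this obstruction act throughout a $d$-dimensional region.

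Several ingredients are classical. We start from a radial solution of the kind found by Armstrong [8]. The form of the multiplier for the convexity constraint comes from [2] and from Lions [9]. Separated sets that come close to all long segments are studied under the name of dense forests [10]. Our upper bounds combine the nets of Dudley [11] and Bronshtein–Ivanov [12] with the proportional discount of [13], [14].

Section II collects the tools. Section III proves the lower bounds, and Section IV applies them to pruning and shows that they are attained.

## II. Preliminaries

### A. Notation

We use the following notation:

- $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is an open ball, $B_r=B(0,r)$, and $|E|$ is the volume of $E$.
- $X\subset\mathbb R^d$ is a compact set of types, and $Q\ni0$ is a compact convex set of qualities.
- $X_+=\{x\in\mathbb R_+^d:\|x\|\le1\}$.
- $\|f\|_{(\alpha)}=\sup|f|+\sup_{x\ne y}|f(x)-f(y)|/\|x-y\|^\alpha$, for $0\le\alpha\le1$.
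- $\mathcal D_K^\alpha$ is the set of probability densities $\rho$ on $X$ with $\rho\ge1/K$ and $\|\rho\|_{(\alpha)}\le K$.

The case $\alpha=0$ is the standing hypothesis of [1]. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$.

### B. Menus and profit

A *contract* is a pair $(q,p)\in Q\times\mathbb R$, and its *margin* is $p-\frac12\|q\|^2$. A *menu* $M$ is a compact set of contracts containing the null contract $(0,0)$. Its *size* is the number of its other contracts. The type $x$ obtains the utility
$$u_M(x)=\max_{(q,p)\in M}\ \langle q,x\rangle-p\ \ge0 .$$
Ties are broken in favor of the retailer, and $\pi_M(x)$ is the margin of the chosen contract. Since that contract satisfies $p\le\langle q,x\rangle$, we have $\pi_M(x)\le\frac12\|x\|^2$.

**Definition 1.** For a probability measure $\rho$ on $X$, the profit of $M$ is $\Pi(M)=\int\pi_M\,d\rho$. The loss at budget $n$ is
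$$\mathcal L_n(\rho)=\sup_M\Pi(M)-\sup_{M\text{ of size}\le n}\Pi(M).$$

For finitely supported $\rho$, the first supremum is the pricing problem of [1, Section IV-B]. For a convex function $u$, put $\pi[u]=\langle x,\nabla u\rangle-u-\frac12\|\nabla u\|^2$. Then $\pi_M=\pi[u_M]$ Lebesgue almost everywhere. If $v$ is also convex and $w=v-u$, then
$$\pi[v]-\pi[u]=\langle x-\nabla u,\nabla w\rangle-w-\tfrac12\|\nabla w\|^2. \tag{1}$$

### C. Convex functions

We use two facts from [15, Section 6.3]. The Hessian of a convex function $f$ on $\mathbb R^d$ is a positive semidefinite matrix-valued measure, so its total variation is controlled by $\Delta f$. Moreover,
$$\sup_{B(y,r)}|f|+r\operatorname{Lip}(f,B(y,r))\le Cr^{-d}\int_{B(y,2r)}|f|. \tag{2}$$

**Lemma 1.** *If $f\ge0$ is convex, then*
$$\Delta f(B(y,r))\le Cr^{d-2}\sup_{B(y,2r)}f, \tag{3}$$
$$\sup_{B(y,r)}f\le2f(y)+Cr^{2-d}\Delta f(B(y,2r)). \tag{4}$$

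*Proof.* For (3), test $\Delta f$ against a cutoff function. For (4), put $t=r^{2-d}\Delta f(B(y,2r))$. Two applications of the $L^1$ Poincaré inequality give an affine function $A$ with $\int_{B(y,2r)}|f-A|\le Cr^dt$. By (2), $|f-A|\le Ct$ on $B(y,r)$. Hence $f(y+z)+f(y-z)\le2f(y)+Ct$ for $\|z\|<r$. Since $f(y-z)\ge0$, this proves (4). ∎

### D. Forests

We need a weak, periodic version of the dense forests of [10]. It has a short direct proof.

**Lemma 2.** *For every $T\ge1$, there exist $P>0$ and a $P\mathbb Z^d$-periodic set $Z$ whose points are more than $2T$ apart, such that every segment of length $P$ passes within distance $1$ of $Z$.*

*Proof.* Every point of $\mathbb R^d$ is within $1/2$ of the lattice $\Gamma=d^{-1}\mathbb Z^d$. Let $P$ be a large integer, and give independent uniform labels in $[0,1]$ to the points of $\Gamma/P\mathbb Z^d$. Let $Z$ consist of the points of $\Gamma$ whose label is the smallest within distance $2T$. Almost surely, $Z$ has the required separation. Each lattice point belongs to $Z$ with a positive probability that does not depend on $P$. These events are independent for points that are pairwise more than $4T$ apart on the torus.

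Consider a segment with endpoints in $\Gamma$ and length in $[P/4,P/2]$. Mark points on it with spacing $4T+2$, and round them to $\Gamma$. The probability that no rounded point lies in $Z$ is at most $e^{-c_TP}$, where $c_T>0$ depends only on $d$ and $T$. There are at most $CP^{2d}$ such segments modulo the periods. For large $P$, some choice of labels therefore makes all of them pass within $1/2$ of $Z$. Rounding the endpoints of an arbitrary segment of length $P/3$ gives the result. ∎

## III. Lower Bounds for Finite Menus

We first show that a polyhedral function with few facets cannot keep its curvature away from a forest. We then build a pricing problem in which this curvature is costly.

### A. Curvature of a polyhedral function in a forest

Let $Z$ and $P$ be as in Lemma 2, and put $O_h=hZ+B_{5h}$.

**Proposition 1.** *Let $v$ be a maximum of at most $n$ affine functions, and suppose that $v$ is $\Lambda$-Lipschitz on $B_2$. If $0<h\le1/(P+6)$, then*
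$$\Delta v(B_1)\le C\,\Delta v(B_2\cap O_h)+C\Lambda\,(hn^{1/d})^{1-1/d}, \tag{5}$$
*where $C$ depends only on $d$ and $P$.*

*Proof.* Define
$$\tau(x)=\min_{\|z\|=Ph}\big(v(x+z)+v(x-z)-2v(x)\big)\ge0 .$$
Take a grid of closed cubes of diameter $h/2$. Let $J$ range over those that meet $B_1$, and put $\tau_J=\min_J\tau$.

*Step 1: a local estimate.* Choose $x\in J$ and $z$ attaining $\tau_J$, and an affine function $\ell$ supporting $v$ at $x$. The function $f=v-\ell$ is nonnegative, and is at most $\tau_J$ on $[x-z,x+z]$. Each half of this segment contains a point $y_\pm$ within distance $h$ of $hZ$, so that $B(y_\pm,4h)\subset O_h$.

We bound $f$ on $B(y_\pm,2h)$ by (4). By convexity, the larger of the two bounds holds on $B(x,2h)$. Since $J\subset B(x,h)$, inequality (3) gives
$$\Delta v(J)\le Ch^{d-2}\tau_J+C\,\Delta v\big(O_h\cap B(x,(P+4)h)\big).$$
The balls on the right lie in $B_2$ and have bounded overlap. Thus
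$$\Delta v(B_1)\le C\,\Delta v(B_2\cap O_h)+Ch^{d-1}\sum_J\tau_J/h. \tag{6}$$

*Step 2: a Monge–Ampère bound.* Let $v_h$ be the convolution of $v$ with a smooth probability density that is supported in $B_{(P+2)h}$ and is at least $ch^{-d}$ on $B_{(P+1)h}$. For $x\in J$ and any unit vector $\omega$,
$$\begin{aligned}|J|\,\tau_J&\le\int_J\big(v(y+Ph\omega)+v(y-Ph\omega)-2v(y)\big)\,dy\\&=\int_{-Ph}^{Ph}(Ph-|t|)\,\partial_{\omega\omega}v(J+t\omega)\,dt\ \le\ Ch^{d+2}\,\partial_{\omega\omega}v_h(x).\end{aligned}$$
Hence $\det D^2v_h\ge c(\tau_J/h^2)^d$ on $J$. Since $v_h$ is convex, the integral of $\det D^2v_h$ over the union of the cubes is the volume of the image of this union under $\nabla v_h$. That volume is at most $|B_\Lambda|$. Therefore
$$\sum_J(\tau_J/h)^d\le C\Lambda^d. \tag{7}$$

*Step 3: few cubes contribute.* Let $L\subset\overline{B_2}$ be a linearity cell of $v$ with positive volume and diameter $D$. Let $L'$ be its orthogonal projection along a diameter. The length of the chords parallel to this diameter is a concave function on $L'$ with maximum $D$. Hence $|L|\ge D\operatorname{vol}_{d-1}(L')/d$. We also have $D\ge|L|^{1/d}$.

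On each of these chords, $\tau$ vanishes except within distance $Ph$ of the endpoints. It follows that
$$|L\cap\{\tau>0\}|\le2Ph\operatorname{vol}_{d-1}(L')\le2dPh\,|L|^{1-1/d}.$$
Summing over the at most $n$ cells gives $|B_2\cap\{\tau>0\}|\le Chn^{1/d}$. So at most $Ch^{1-d}n^{1/d}$ cubes have $\tau_J>0$. By Hölder's inequality and (7), the last term of (6) is at most
$$Ch^{d-1}\Lambda\,(h^{1-d}n^{1/d})^{1-1/d}=C\Lambda\,(hn^{1/d})^{1-1/d}.\qquad∎$$

### B. Densities for which all short menus are poor

**Theorem 1.** *Let $d\ge2$, $\alpha\in[0,1]$ and $X=X_+\subset Q$. There exist $K,c>0$, depending only on $d$, with the following properties.*

1. *For every $n\ge1$, some $\rho\in\mathcal D_K^\alpha$ satisfies $\mathcal L_n(\rho)\ge c\,n^{-(1+\alpha)/d}$.*
2. *Some $\rho\in\mathcal D_K^\alpha$ satisfies $\mathcal L_n(\rho)\ge c\,n^{-(1+\alpha)/d}(\log n)^{-2d-6}$ for all $n\ge2$.*
3. *For every sequence $\gamma_n\to0$, some $\rho\in\mathcal D_K^\alpha$ satisfies $\mathcal L_n(\rho)\ge\gamma_n\,n^{-(1+\alpha)/d}$ for infinitely many $n$.*

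*Proof.* Let $a_1,a_2,\dots$ be nonnegative numbers with sum at most $1$. We construct $\rho\in\mathcal D_K^\alpha$ and the utility $u$ of an optimal menu such that, for every $j$,
$$\int_X\pi[u]\,\rho\,dx-\Pi(M)\ge c\,a_j^{d+3}\,2^{-j(1+\alpha)}\quad\text{if $M$ has size at most }2^{jd}. \tag{8}$$
Until Step 7, we assume that only finitely many $a_j$ are nonzero, and we ignore the other indices. No constant will depend on the sequence.

*Step 1: the radial solution and a local modification.* We look for $u$ in the form $\frac12\|x\|^2-g$. Put $R_0=(d+1)^{-1/d}$. Let $g_0$ be the radial function on the closed unit ball given by
$$g_0(0)=0,\qquad g_0'(r)=\min\Big(r,\ \frac{r^{1-d}-r}{d}\Big).$$
For $\|x\|\le R_0$, it equals $\frac12\|x\|^2$. For $\|x\|>R_0$, it is smooth, with $\Delta g_0=-1$ and $D^2g_0\prec I$. Its gradient vanishes on the unit sphere.

Fix an interior point $x_*$ of $X$ with $\|x_*\|>R_0$. Write $\nabla g_0(x_*)=\beta e$, where $e=x_*/\|x_*\|$ and $0<\beta<\|x_*\|$. Let $B_*=B(x_*,r_*)$ be a small ball whose closure lies in $\operatorname{int}X\cap\{\|x\|>R_0\}$.

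Take a smooth function $\eta_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Let $\ell_*$ be the tangent affine function of $g_0$ at $x_*$. For $0<\kappa<1$, set
$$\eta(x)=\eta_0\big(\kappa\log(\|x-x_*\|/r_*)\big),\qquad g_1=g_0-\eta\,(g_0-\ell_*).$$
We have $\|x-x_*\|^k\|D^k\eta\|\le C\kappa$ for $k=1,2$. Hence $D^2g_1=(1-\eta)D^2g_0+O(\kappa)$ on $B_*$, and we fix $\kappa$ so small that $D^2g_1\preceq I$. On $B_*$, we also have $\nabla g_1=\beta e+O(r_*)$. On a smaller ball $B_\circ=B(x_*,r_\circ)$, we have $\nabla g_1=\beta e$ exactly.

*Step 2: flat spots.* Let $\eta_1$ be smooth and nonincreasing, equal to $1$ on $[0,6]$ and to $0$ on $[7,\infty)$. Let $W_0$ be the compactly supported radial function with $W_0'(r)=r\eta_1(r)$. Then $D^2W_0\preceq I$, with equality on $B_6$. Put
$$W(y)=W_0(y)-\frac1{T-23}\int_{15}^{T-8}W_0(y-te)\,dt .$$
The two terms have disjoint supports, and the Hessian of the second is $O(1/T)$. Fix $T$ so large that $D^2W\preceq I$. The integral of $W$ along every line parallel to $e$ is zero. Thus $W=\partial_eV$ for some $V\in C_c^\infty(B_T)$.

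Take $Z$ and $P$ from Lemma 2, in an orthonormal basis whose first vector is $e$. Let $\varepsilon_0\le1/(P+T+6)$ be a small constant, to be chosen in Step 6. Set
$$r_j=r_\circ a_j/4,\qquad\varepsilon_j=2^{-j}\varepsilon_0,\qquad h_j=\varepsilon_jr_j .$$
Place disjoint balls $\Omega_j=B(x_j,4r_j)$ along a diameter of $B_\circ$, and define
$$H(x)=\sum_j\ \sum_{z\in Z,\ \|z\|+T\le4/\varepsilon_j}h_j^3\,V\Big(\frac{x-x_j}{h_j}-z\Big),$$
$$g=g_1+\partial_eH,\qquad u=\tfrac12\|x\|^2-g,\qquad b=\nabla g=x-\nabla u .$$
The terms of $H$ have disjoint supports, and those of index $j$ are supported in $\Omega_j$. Therefore $u$ is convex and $b$ is $C$-Lipschitz. The function $u$ and its gradient vanish on $X_0=X\cap B_{R_0}$, so $u\ge0$. By construction,
$$D^2u=0\quad\text{on}\quad B(x_j,3r_j)\cap\big(x_j+h_j(Z+B_6)\big). \tag{9}$$

On $B_*$, we have $\|b-\beta e\|\le Cr_*$, with $C$ independent of $r_*$. The point $x_*-\beta e$ is interior to $X$. We may thus fix $r_*$ so small that $\langle b,x\rangle\ge c$ and $\nabla u\in X$ on $B_*$. At the other points of $X$, $\nabla u(x)$ belongs to the segment $[0,x]$. Hence $\nabla u(X)\subset X\subset Q$, and the tangent planes of $u$ over $X$ form a menu.

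*Step 3: the multiplier.* Say that a function has *order $t$* if it is a sum of functions $f_j\in C_c^\infty(\Omega_j)$ with $\|D^kf_j\|_\infty\le C_kh_j^{t-k}$ for all $k\ge0$. Orders add under multiplication, and drop by one under differentiation. Since the $\Omega_j$ are disjoint, a function $f$ of order $t\in[0,1]$ satisfies $\|f\|_{(t)}\le C$. The function $H$ has order $3$.

Let $\chi_0\ge0$ be smooth and periodic, supported in $Z+B_6$, and equal to $1$ on $Z+B_5$. By Lemma 2, its mean along each line parallel to $e$ is positive. Let $\chi$ be the quotient of $\chi_0$ by this mean. Then $\chi\ge c$ on $Z+B_5$, and $\chi=1+\partial_eY$ for a smooth periodic function $Y$.

Take $\zeta\in C_c^\infty(B_3)$, nonnegative and equal to $1$ on $B_2$. Write
$$\zeta_j=\zeta\Big(\frac{x-x_j}{r_j}\Big),\qquad\chi_j=\chi\Big(\frac{x-x_j}{h_j}\Big),\qquad Y_j=Y\Big(\frac{x-x_j}{h_j}\Big),$$
and set
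$$s=\sum_jr_jh_j^{1+\alpha}\zeta_j\chi_j,\qquad\sigma=\beta^{-1}\sum_jr_jh_j^{2+\alpha}\Delta(\zeta_jY_j).$$
Then $s\ge0$, and $s\,\Delta u=0$ by (9). The function $\sigma$ has order $\alpha$. Since $\chi_j=1+h_j\partial_eY_j$,
$$\Delta s-\beta\,\partial_e\sigma=\sum_j\Big(r_jh_j^{1+\alpha}\Delta\zeta_j-r_jh_j^{2+\alpha}\Delta(Y_j\partial_e\zeta_j)\Big).$$
This also has order $\alpha$, because $h_j\le r_j$.

Introduce the operator $\mathcal Af=\operatorname{div}(fb)+f$. On $B_\circ$, we have $b=\beta e+\nabla\partial_eH$, and $\nabla\partial_eH$ has order $1$. Consequently,
$$F:=\Delta s-\mathcal A\sigma=(\Delta s-\beta\,\partial_e\sigma)-\operatorname{div}(\sigma\nabla\partial_eH)-\sigma \tag{10}$$
has order $\alpha$.

*Step 4: the density.* Let $\Phi_t$ be the flow of $b$. For $f\in C_c^\infty(B_*)$ and $\|x\|<1$, put
$$\mathcal If(x)=\int_0^\infty f(\Phi_{-t}(x))\,dt .$$
Choose $R_0<R_1<R_2<1$ such that $\overline{B_*}$ lies in the shell $\{R_1<\|x\|<R_2\}$. We have $\langle b,x\rangle\ge0$ everywhere and $\langle b,x\rangle\ge c$ in the shell. So trajectories cross the shell once, in time at most $C$. Over such times, the flow is $C$-Lipschitz by Gronwall's lemma.

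The function $\mathcal If$ vanishes for $\|x\|\le R_1$. For $\|x\|\ge R_2$, it is constant along rays, so it extends smoothly to the closed ball. Thus
$$\langle b,\nabla\mathcal If\rangle=f,\qquad\|\mathcal If\|_{(t)}\le C\|f\|_{(t)}\quad(0\le t\le1).$$

Define
$$\varphi=-\beta^{-1}\Delta H+\mathcal I\Big(\beta^{-1}\langle\nabla\partial_eH,\nabla\Delta H\rangle-\Delta(g_1-g_0)\Big),\qquad\rho_0=\exp\varphi .$$
Both $\Delta H$ and $\langle\nabla\partial_eH,\nabla\Delta H\rangle$ have order $1$, and $g_1-g_0$ is a fixed smooth function. Hence $\|\varphi\|_{(1)}\le C$. Moreover,
$$\langle b,\nabla\varphi\rangle=-\partial_e\Delta H-\Delta(g_1-g_0)=\Delta g_0-\Delta g .$$
Since $\varphi=0$ on $X_0$, we obtain $\mathcal A\rho_0=\rho_0(\Delta g_0+1)=(d+1)\mathbf 1_{X_0}$ almost everywhere on $X$.

Now put $\theta=\mathcal I(F/\rho_0)$. It vanishes on $X_0$, so $\mathcal A(\rho_0\theta)=F$. Also $\|\sigma+\rho_0\theta\|_{(\alpha)}\le C$. For a small constant $\lambda>0$, the function
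$$\tilde\rho=\rho_0+\lambda(\sigma+\rho_0\theta)$$
therefore satisfies $\tilde\rho\ge c$ and $\|\tilde\rho\|_{(\alpha)}\le C$. By (10),
$$\operatorname{div}(\tilde\rho\,b)+\tilde\rho=(d+1)\mathbf 1_{X_0}+\lambda\Delta s. \tag{11}$$
We take $\rho=\tilde\rho/\int_X\tilde\rho$. It belongs to $\mathcal D_K^\alpha$ for some $K$ depending only on $d$.

*Step 5: an exact formula for the loss.* The Lipschitz field $\tilde\rho\,b$ has no flux through $\partial X$. Indeed, it is radial on the coordinate hyperplanes and vanishes on the unit sphere. Let $v=u_M$ for an arbitrary menu $M$. Multiply (1) by $\tilde\rho$ and integrate by parts. Using (11), $u=0$ on $X_0$ and $s\,\Delta u=0$, we get
$$\int_X(\pi[u]-\pi[v])\,\tilde\rho=\frac12\int_X\|\nabla v-\nabla u\|^2\tilde\rho+(d+1)\int_{X_0}v+\lambda\int s\,d(\Delta v). \tag{12}$$
All three terms on the right are nonnegative. In particular, the menu defined by $u$ is optimal.

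*Step 6: short menus.* Suppose that $M$ has size $n\le2^{jd}$. Let $\ell_j$ be the tangent affine function of $\frac12\|x\|^2-g_1$ at $x_j$. Put
$$\hat v(y)=r_j^{-2}(v-\ell_j)(x_j+r_jy),$$
and define $\hat u$ in the same way. On $B_4$, we have $\|\nabla\hat u(y)-y\|\le C\varepsilon_0$.

There exist $c_1,c_2,\Lambda>0$, depending only on $d$, such that $\|\nabla\hat v-y\|_{L^2(B_4)}\le2c_1$ implies
$$\operatorname{Lip}(\hat v,B_2)\le\Lambda,\qquad\Delta\hat v(B_1)\ge c_2. \tag{13}$$
The first bound follows from the Poincaré inequality and (2). For the second, fix a nonzero $\phi\in C_c^\infty(B_1)$ with $0\le\phi\le1$. Then $\Delta\hat v(B_1)\ge-\int\langle\nabla\phi,\nabla\hat v\rangle\ge d\int\phi-Cc_1$, and it suffices to take $c_1$ small.

We now choose $\varepsilon_0$ so small that $\|\nabla\hat u-y\|_{L^2(B_4)}\le c_1$ and $C\Lambda(2\varepsilon_0)^{1-1/d}\le c_2/2$, where $C$ is the constant of (5). This is possible because $d\ge2$.

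If $\|\nabla\hat v-\nabla\hat u\|_{L^2(B_4)}\ge c_1$, the first term on the right of (12) is at least $c\,r_j^{d+2}$.

Otherwise, (13) holds. The function $\hat v$ is a maximum of at most $n+1$ affine functions, and $\varepsilon_j(n+1)^{1/d}\le2\varepsilon_0$. Proposition 1 with $h=\varepsilon_j$ gives $\Delta\hat v(B_2\cap O_{\varepsilon_j})\ge c$. On the corresponding subset of $\Omega_j$, we have $s\ge c\,r_jh_j^{1+\alpha}$. Thus
$$\int s\,d(\Delta v)\ge c\,r_j^{d+1}h_j^{1+\alpha}\ge c\,a_j^{d+3}\,2^{-j(1+\alpha)}.$$
In both cases, (8) follows.

*Step 7: conclusion.* For an infinite sequence $(a_j)$, apply the construction to its truncations, keeping the same centers $x_j$. The utilities converge in $C^1(X)$, because $h_j\to0$. A subsequence of the densities converges weak-* in $L^\infty(X)$ to an element of $\mathcal D_K^\alpha$. For each fixed $M$, both the optimality inequality and (8) pass to the limit.

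Given $n$, let $j\ge1$ be the least integer with $n\le2^{jd}$, so that $2^{-j}\ge\frac12n^{-1/d}$. Taking $a_j=1$ and all other terms zero proves 1. Taking $a_i=1/(2i^2)$ for all $i$ proves 2. For 3, choose $j_1<j_2<\cdots$ such that $\gamma_n\le c\,2^{-i(d+3)}$ for $n=2^{j_id}$, with $c$ as in (8). Then take $a_{j_i}=2^{-i}$ and all other terms zero. ∎

The lower bound carries over to the discretized model.

**Corollary 1.** *Let $d\ge2$ and $X=X_+\subset Q$. For every $n$, some finitely supported probability measure $\rho'$ satisfies $\mathcal L_n(\rho')\ge c\,n^{-1/d}$.*

*Proof.* Take $\rho$ and $u$ from part 1 of Theorem 1, with $\alpha=0$. Obtain $\rho'$ by moving the mass of $\rho$, by at most $\delta$, to finitely many points of $X$.

Deleting the contracts of negative margin never lowers $\pi_M$. So we need only consider menus of size at most $n$ with $0\le\pi_M\le\frac12$. For these, $\pi_M$ is locally constant outside at most $(n+1)^2$ hyperplanes, and the profit changes by at most $Cn^2\delta$. The menu defined by $u$ earns at least $\pi[u]$ from every type, and $\pi[u]$ is Lipschitz. It remains to take $\delta$ small. ∎

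*Remark 1.* Let $u$ be the optimal utility in part 2 of Theorem 1, with $\alpha=0$. Its polyhedral approximation error is $O(n^{-2/d})$, by Proposition 3 below. The quantization error of $(\nabla u)_\#\rho$ in any Wasserstein distance is $O(n^{-1/d})$. These are the two errors compared in [1, Theorem 3]. Thus $\mathcal L_n(\rho)$ is bounded neither by a power greater than $1/2$ of the first error nor by a power greater than $1$ of the second, even with a constant depending on $\rho$.

*Remark 2.* The assumption $d\ge2$ is necessary. Let $X=Q=[0,1]$, and let $q(x)$ be the nondecreasing quality chosen from a menu $M$. For $t$ uniform in $[0,1)$, put $q_t=\lfloor nq+t\rfloor/n$ and $u_t(x)=\int_0^xq_t$. The contracts $(q_t(x),xq_t(x)-u_t(x))$ are incentive compatible and form a menu of size at most $n$. We have $\mathbb Eq_t=q$, $\mathbb Eu_t\le u_M$ and $\mathbb Eq_t^2\le q^2+1/(4n^2)$. Hence $\mathcal L_n(\rho)\le1/(8n^2)$ for every $\rho$.

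## IV. Applications to Pruning

### A. Pruning at unchanged prices

The procedure of [1] solves the pricing problem and then keeps some of the optimal contracts. No selection rule gives this procedure a profit guarantee for all discrete distributions.

**Proposition 2.** *Let $d\ge2$ and $X=X_+\subset Q$. Let $\rho$ be uniform on $N$ distinct unit vectors $x_k\in X$. The optimal profit is $1/2$, and keeping any $n$ of the $N$ optimal contracts gives the profit $n/(2N)$.*

*Proof.* The margin earned from $x_k$ is at most $\langle q,x_k\rangle-\frac12\|q\|^2\le\frac12$. Equality holds only for the contract $(x_k,1)$. This contract gives zero utility to $x_k$ and negative utility to the other types. So the full menu earns $1/2$, and every type whose contract is removed takes the null contract. ∎

### B. Pruning algorithm: clustering the sums of types and qualities

Let $X$ and $Q$ lie in $\overline{B_R}$. Given a menu $M$, let $(q_x,p_x)$ be the contract chosen by $x\in X$, and let $m_x$ be its margin. For a finite set $S\subset X$ and $t\in[0,1]$, let $M_t$ consist of the null contract and the discounted contracts $(q_y,\,p_y-tm_y)$, $y\in S$.

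**Proposition 3.** *Let $0<\delta\le4R$. Suppose that every $x\in X$ admits $y\in S$ with $\|(x+q_x)-(y+q_y)\|\le\delta$. Then, on $X$,*
$$0\le u_M-u_{M_0}\le\delta^2/4,\qquad\text{and}\qquad\pi_{M_t}\ge\pi_M-4R\delta\quad\text{for }t=\delta/(4R).$$
*For $\delta=\min(4R,\,8Rn^{-1/d})$, there is such a set $S$ with at most $n$ elements.*

*Proof.* Incentive compatibility gives
$$\langle q_x-q_y,y\rangle\le p_x-p_y\le\langle q_x-q_y,x\rangle .$$
Hence $0\le\langle q_x-q_y,x-y\rangle\le\delta^2/4$ and $\|q_x-q_y\|\le\delta$. By taking the contract of $y$, the type $x$ loses at most $\langle q_x-q_y,x-y\rangle$. This proves the first estimate. We also have
$$m_x-m_y\le\big\langle q_x-q_y,\ x-\tfrac12(q_x+q_y)\big\rangle\le2R\delta .$$

In $M_t$, the type $x$ chooses the discounted version of some contract of $M$, possibly the null one. Let $m'$ be its original margin. Then
$$u_M(x)+tm'\ge u_{M_t}(x)\ge u_M(x)-\delta^2/4+tm_y .$$
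Thus $m'\ge m_y-R\delta\ge m_x-3R\delta$. Since $m_x\le R^2/2$, we obtain $\pi_{M_t}(x)=(1-t)m'\ge m_x-4R\delta$.

Finally, the points $x+q_x$ lie in $\overline{B_{2R}}$. For the stated $\delta$, comparing volumes shows that at most $n$ of them can be pairwise more than $\delta$ apart. A maximal such family gives $S$. ∎

For $N$ types, the set $S$ can be found by the greedy rule of Gonzalez [16], as in [1].

> **Algorithm 1** ($k$-center pruning with a discount)
>
> **Input:** the types $x_k$ and their chosen contracts $(q_k,p_k)$, for $1\le k\le N$; the budget $n$.
>
> 1. Put $y_k=x_k+q_k$ and $S=\{1\}$.
> 2. Repeat $n-1$ times: add to $S$ an index $k$ maximizing $\min_{l\in S}\|y_k-y_l\|$.
> 3. Put $\delta=\max_k\min_{l\in S}\|y_k-y_l\|$ and $t=\delta/(4R)$.
> 4. Return the null contract and the contracts $\big(q_l,\ p_l-t(p_l-\frac12\|q_l\|^2)\big)$, $l\in S$.

The selected points are pairwise at least $\delta$ apart, so $\delta\le8Rn^{-1/d}$. The algorithm runs in time $O(Nnd)$ and loses at most $32R^2n^{-1/d}$ on every type. By Corollary 1, no algorithm has a better worst-case order when $d\ge2$.

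### C. Sharpness of the lower bounds

**Theorem 2.** *Let $X$ and $Q$ lie in $\overline{B_R}$.*

1. *Every probability measure $\rho$ on $X$ satisfies $\mathcal L_n(\rho)\le32R^2n^{-1/d}$.*
2. *If $X$ is a convex body and $\rho\in\mathcal D_K^\alpha$, then $\mathcal L_n(\rho)\le CKn^{-(1+\alpha)/d}$, where $C$ depends only on $X$ and $R$.*
3. *If $X$ is a convex body and $\rho$ is a fixed bounded density, then $\mathcal L_n(\rho)=o(n^{-1/d})$.*

*Proof.* Part 1 follows from Proposition 3. For the other parts, constants may depend on $X$ and $R$. Take any menu $M$, and let $\delta$ and $M_0$ be given by Proposition 3 for the budget $n$. Put $u=u_M$, $v=u_{M_0}$ and $w=v-u$, so that $|w|\le\delta^2$ on $X$.

If $f$ is convex and $R$-Lipschitz, and $\phi$ is Lipschitz, then
$$\Big|\int_X\langle\nabla f,\nabla\phi\rangle\Big|\le C\sup_X|\phi|. \tag{14}$$
For smooth $f$, this follows by integration by parts, since $\Delta f\ge0$ and $\int_X\Delta f\le R\operatorname{vol}_{d-1}(\partial X)$. The general case follows by mollification.

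Taking $f=u$ and $f=v$, with $\phi=w$, gives $\|\nabla w\|_{L^2(X)}\le C\delta$. Since $\nabla w$ is bounded, (1) yields $\|\pi[v]-\pi[u]\|_{L^2(X)}\le C\delta$.

Now let $\psi$ be Lipschitz, and write $\psi\nabla w=\nabla(\psi w)-w\nabla\psi$. Using (1), and (14) with $f=u$ and $f=\frac12\|x\|^2$, we get $|\int_X\psi\,(\pi[v]-\pi[u])|\le C\delta^2\|\psi\|_{(1)}$. Since $M$ is arbitrary,
$$\mathcal L_n(\rho)\le C\big(\delta^2\|\psi\|_{(1)}+\delta\,\|\rho-\psi\|_{L^2(X)}\big).$$

For part 2, extend $\rho$ to $\mathbb R^d$ with the same Hölder bounds, and let $\psi$ be its mollification at scale $\delta$. Then $\|\psi\|_{(1)}\le CK\delta^{\alpha-1}$ and $|\rho-\psi|\le CK\delta^\alpha$. For part 3, divide by $\delta$, let $n\to\infty$, and then let $\psi\to\rho$ in $L^2(X)$. ∎

*Remark 3.* Parts 1 and 2 match Corollary 1 and part 1 of Theorem 1, up to constants. Part 3 shows that, for $\alpha=0$, the factor $\gamma_n\to0$ in Theorem 1 cannot be replaced by a positive constant.

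## V. Conclusion

In the linear-quadratic Rochet–Choné model with $d\ge2$, a profit loss $\varepsilon$ requires, in the worst case, a menu size of order $\varepsilon^{-d}$. This is the square of the size suggested by polyhedral approximation and quantization. It is already needed for densities bounded above and below, and it is attained by $k$-center clustering followed by a discount. On the Hölder scale, the worst-case rate $n^{-2/d}$ holds only at the Lipschitz endpoint.

We have not optimized the logarithmic factor for a fixed density. We have also not determined the worst-case loss of the clustering of [1] when it is followed by an optimal choice of prices.

## References

[1] A. Bulaich Mehamdi, W. van Ackooij, L. Brotcorne, S. Gaubert, and Q. Jacquet, "Duality between polyhedral approximation of value functions and optimal quantization of measures," arXiv:2509.04101, 2025.

[2] J.-C. Rochet and P. Choné, "Ironing, sweeping, and multidimensional screening," *Econometrica*, vol. 66, 1998.

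[3] R. Wilson, "Efficient and competitive rationing," *Econometrica*, vol. 57, 1989.

[4] D. Bergemann, E. Yeh, and J. Zhang, "Nonlinear pricing with finite information," *Games and Economic Behavior*, vol. 130, 2021.

[5] Q. Jacquet, W. van Ackooij, C. Alasseur, and S. Gaubert, "A quantization procedure for nonlinear pricing with an application to electricity markets," in *Proc. IEEE CDC*, 2023.

[6] Y. A. Gonczarowski, "Bounding the menu-size of approximately optimal auctions via optimal-transport duality," in *Proc. STOC*, 2018.

[7] P. Lahr, A. Niemeyer, and M. Pycia, "Complex menus in discriminatory pricing," arXiv:2611.07128, 2026.

[8] M. Armstrong, "Multiproduct nonlinear pricing," *Econometrica*, vol. 64, 1996.

[9] P.-L. Lions, "Identification du cône dual des fonctions convexes et applications," *C. R. Acad. Sci. Paris, Sér. I*, vol. 326, 1998.

[10] Y. Solomon and B. Weiss, "Dense forests and Danzer sets," *Ann. Sci. Éc. Norm. Supér.*, vol. 49, 2016.

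[11] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[12] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[13] M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour, "Mechanism design via machine learning," in *Proc. FOCS*, 2005.

[14] K. Madarász and A. Prat, "Sellers with misspecified models," *Review of Economic Studies*, vol. 84, 2017.

[15] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[16] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, 1985.
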